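# Gradient Descent Balances Features without Weak Recovery: A Sharp Threshold for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) on a sum of $m$ ReLU students that learns a sum of $k$ orthonormal ReLU teachers from Gaussian input in dimension $d$, with $m,k=\mathcal O(1)$. Zhu, Liu and Cevher (2025) state an $\mathcal O(T^{-3})$ rate under *weak recovery*, which gives each student an initial overlap of order one with a teacher. We remove this assumption whenever $m$ is a multiple of $k$ or is large enough. From isotropic Gaussian initialization of any fixed scale, and with any fixed step-size $\eta\le1/m$, GD reaches the $\mathcal O(T^{-3})$ regime in $\mathcal O(\log d)$ steps, with probability bounded below independently of $d$. A planted overlap $\lambda/\sqrt d$ lowers the failure probability to $\mathcal O(e^{-c\lambda^2})$. For large $m=k$ we prove a lower bound of the same form. Thus $d^{-1/2}$ is the exact threshold for weak recovery, and constant probability is in general the best possible without it.

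## 1 Introduction

A basic test for any theory of feature learning is whether gradient descent recovers the neurons of a planted network. Let $\phi$ be the ReLU and $f^\star(\boldsymbol x)=\sum_{l=1}^k\phi(\langle v_l,\boldsymbol x\rangle)$. A student with weights $w_1,\dots,w_m\in\mathbb R^d$ runs GD on

$$L(W)=\frac12\,\mathbb E_{\boldsymbol x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^m\phi(\langle w_i,\boldsymbol x\rangle)-f^\star(\boldsymbol x)\Big)^2.\tag{1}$$

Convergence from random initialization is known for one teacher (Xu and Du, 2023) and, for gradient flow, when $m=k=2$ (Li et al., 2026). For general $m,k=\mathcal O(1)$, Zhu et al. (2025) assume that every student starts with overlap $\Theta(1)$ with exactly one teacher. A Gaussian initialization does this with probability $e^{-\Omega(d)}$, and they leave the removal of the assumption open. We therefore ask:

**How much must the initialization know about the teachers for gradient descent to recover and balance them?**

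**Theorem 1** (Global convergence without weak recovery: informal). *Let the teachers be orthonormal, let $m$ be a multiple of $k$ or large enough, and fix $\eta\le1/m$. Start GD from $\mathcal N(0,\rho^2I_d/d)$ with any fixed $\rho>0$. With probability bounded below independently of $d$, after $T^\star=\mathcal O(\log d)$ steps the students share the teachers evenly and*

$$L(W(T^\star+T))\le\frac{512\,k^2}{m\,\eta^3T^3}\qquad\text{for all }T\ge1.$$

*A planted overlap $\lambda/\sqrt d$ with $\lambda\to\infty$ makes the probability tend to one. For large $m=k$, no bounded $\lambda$ does so.*

To our knowledge, this is the first dimension-free guarantee for plain GD on Eq. (1) from a teacher-independent initialization when $k\ge3$, and also when $m>k=2$.

**Technical challenges.** The students cannot be followed one at a time, because they all first move toward $\sum_lv_l$.

- In Phase 1, GD approaches a saddle and stays near it for order $\log d$ steps. Fluctuations of size $d^{-1/2}$ grow to order one during this time. We show that the fastest-growing directions are exactly those that tell the teachers apart. A favorable pattern in the initial overlaps therefore survives.
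- In Phase 2, the students are far from both the saddle and the teachers, so no expansion applies. We reduce this phase to a five-dimensional map and exclude bad fixed points by a convexity comparison that works for all $k$.

## 2 Related Work

**Dynamics in the teacher-student setting.** The plateau that precedes specialization, and its logarithmic length, were described in statistical physics (Saad and Solla, 1995; Biehl et al., 1996). Tian (2017) proved convergence of gradient flow for $m=k$ from an exactly symmetric, teacher-dependent initialization, and conjectured that it tolerates noise. Our Phase 2 builds on his symmetry reduction, adding over-parameterization and components outside the teacher span. Li et al. (2026) analyze $m=k=2$, including acute teachers. Our saddle generalizes their out-of-plane saddle. Li, Ma and Zhang (2020) and Zhou et al. (2026) learn orthogonal teachers from random initialization, using a different parameterization, modified dynamics and width polynomial in $d$.

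**Local convergence and spurious minima.** Phase 3 uses the residual decomposition of Zhou, Ge and Jin (2021) and the comparison point of Xu and Du (2023), as do Zhu et al. (2025). Our contribution there is a sharper constant. Safran and Shamir (2018) showed that Eq. (1) has spurious local minima. The minimum in our lower bound has the form of the type A family of Arjevani and Field (2020). We prove that GD reaches it with dimension-free probability.

## 3 Notations, Problem Setting, and Assumptions

### 3.1 Notations

The matrices $W$ and $V$ have rows $w_i$ and $v_l$. We write $r_i=\|w_i\|$, $\bar w_i=w_i/r_i$, $\theta_{il}=\angle(w_i,v_l)$ and $\varphi_{ij}=\angle(w_i,w_j)$. The GD map is $F(W)=W-\eta\nabla L(W)$, and $|W|=\sqrt{m/k}\,\|W\|_F$.

Fix labels $\tau:[m]\to[k]$ whose groups $G_l=\{i:\tau_i=l\}$ have sizes $m_l$ with $|m_l-m/k|<1$. The balanced solution $W^\star$ has rows $v_{\tau_i}/m_{\tau_i}$.

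### 3.2 Closed form expressions of the loss and its gradient

Let $\kappa(c)=\sqrt{1-c^2}+(\pi-\arccos c)c$ and $K(a,b)=\|a\|\|b\|\,\kappa(\cos\angle(a,b))$. When no row vanishes, the standard formulas (Tian, 2017; Safran and Shamir, 2018) read

$$2\pi L=\frac12\sum_{i,j}K(w_i,w_j)-\sum_{i,l}K(w_i,v_l)+\text{const},\qquad 2\pi\nabla L=HW-BV,\tag{2}$$

where

$$B_{il}=\pi-\theta_{il},\qquad H_{ij}=\pi-\varphi_{ij}+\mathbb 1_{i=j}\frac{S_i}{r_i},\qquad S_i=\sum_jr_j\sin\varphi_{ij}-\sum_l\sin\theta_{il}.$$

No row vanishes on the trajectories that we analyze.

### 3.3 Assumptions

**Assumption 1** (Teachers). *The vectors $v_1,\dots,v_k$ are orthonormal, and $k\ge2$.*

**Remark:** Any other common norm $\|v\|$ reduces to this case by scaling the weights by $\|v\|$ and the loss by $\|v\|^2$.

**Assumption 2** (Initialization and step-size). *For some $\rho>0$, $\lambda\ge0$ and $\eta_0\in(0,1]$,*

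$$w_i(0)=\frac{\rho}{\sqrt d}\,(g_i+\lambda v_{\tau_i}),\qquad g_i\overset{\text{iid}}\sim\mathcal N(0,I_d),\qquad \eta=\frac{\eta_0}{m}.$$

**Remark:** The case $\lambda=0$ is ordinary Gaussian initialization, and then the algorithm never sees the labels. Weak recovery corresponds to $\lambda\asymp\sqrt d$.

**Assumption 3** (Width). *Either $k$ divides $m$, or $m\ge m_0$, where $m_0=m_0(k,\eta_0)\ge10k$ is supplied by Appendix E.2.*

## 4 Main Results

Section 4.1 states the main theorem, Section 4.2 summarizes the phases, and Section 4.3 gives the result of each phase.

### 4.1 Main theorem

**Theorem 2.** *Under Assumptions 1–3, fix $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $(k,m,\rho,\eta_0,\varepsilon)$, such that the following holds for all $d\ge k$ and $0\le\lambda\le c\sqrt d$. Let $T^\star=\lceil C\log d\rceil$, and let $\mathcal A$ be the event that, for all $T\ge1$ and $i\in[m]$,*

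$$L(W(T^\star+T))\le\frac{512\,k^2}{m\,\eta^3T^3},\qquad\Big\|w_i(T^\star+T)-\frac{v_{\tau_i}}{m_{\tau_i}}\Big\|\le\frac{\varepsilon}{m_{\tau_i}}.$$

*(a) $\mathbb P(\mathcal A)\ge c$. In particular, this holds for $\lambda=0$.*

*(b) $\mathbb P(\mathcal A)\ge1-Ce^{-c\lambda^2}$.*

*(c) If $m=k\ge k_0$, where $k_0$ is an absolute constant, then with probability at least $ce^{-C\lambda^2}$, GD converges to a local minimum of positive loss.*

**Remark (restarts):** By (a), the best of $\lceil c^{-1}\log(1/\delta)\rceil$ independent Gaussian starts satisfies the loss bound with probability $1-\delta$. Loss $\epsilon$ is thus reached in $\mathcal O\big((\log d+\epsilon^{-1/3})\log(1/\delta)\big)$ steps in total. By (c), a single run cannot achieve this in general.

**Remark (comparison):** Relative to Theorem 2 of Zhu et al. (2025):

- The required overlap drops from $\Theta(1)$ to $\omega(d^{-1/2})$, and to zero for constant probability.
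- Their step-size and initial scale are polynomially small in $m^{-k^2}$. We allow any $\eta\le1/m$ and any scale.
- The factor $k^{12}$ in the rate becomes $k^2/m$.
- Norms are balanced within $1\pm\varepsilon$ instead of a factor $4$.

The step-size range has optimal order. Indeed, the odd part of the residual gives $L\ge\frac18\|\sum_iw_i-\sum_lv_l\|^2$, so $W^\star$ is linearly unstable when $\eta>8/m$.

**Remark (scope):** Our constants are not explicit, and $c$ may be very small for large $m$. Zhu et al. also allow unequal planted overlaps and less even groups, so Theorem 2 does not formally contain their statement. We use none of their results. Appendix F shows that their alignment phase cannot hold as stated for $k\ge2$.

### 4.2 Summary of main results with phase analysis

Table 1: Training phases on the event $\mathcal A$.

| Phase | Duration | Outcome |
|---|---|---|
| 1: Plateau | $\mathcal O(\log d)$ | Students approach a saddle, and their overlap pattern is amplified. |
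| 2: Specialization | $\mathcal O(1)$ | Each group moves to its teacher, with nearly equal norms. |
| 3: Local convergence | $T$ | The loss is $\mathcal O(T^{-3})$, and balance persists. |

### 4.3 Proof overview

We first remove the dimension. For $d\ge k+m$, write the part of $W(0)$ orthogonal to the teachers as $ZO$, with $Z\in\mathbb R^{m\times m}$ positive semidefinite and $OO^\top=I_m$. By Eq. (2), the trajectory is isometric to GD on matrices $W=(U,Z)\in\mathbb R^{m\times(k+m)}$ with $V=(I_k,0)$. We work in this space. The initialization becomes

$$W(0)=X_0+\gamma E+\Xi,\qquad X_0=(0,\rho I_m),\qquad\gamma=\frac{m\rho\lambda}{k\sqrt d},\tag{3}$$

where $E$ has rows $\frac kmv_{\tau_i}$ and $\Xi$ is noise of order $d^{-1/2}$. We will show that a cone with vertex $X_0$ and axis $E$ leads to a neighborhood of $W^\star$. A cone is scale invariant, so its probability does not decay with $d$.

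#### 4.3.1 Phase 1 - Plateau

Let $X_t=F^t(X_0)$ and $J_t=DF(X_t)$. Let $\mathcal E=\{(U,0):U\mathbf 1=0,\ \mathbf 1^\top U=0\}$, and let $\xi\ne0$ be the orthogonal projection of $E$ onto $\mathcal E$.

**Theorem 3** (Phase 1: plateau). *The orbit $X_t$ converges to a critical point $X_*$. Its rows have a common norm $r>0$, a common pairwise angle $\chi\in(0,\pi)$, and a common angle $\theta\in(0,\pi/2)$ to all teachers. Each $J_t$ is symmetric and acts on $\mathcal E$ as a scalar $\Lambda_t>0$, with*

$$\Lambda_t\to\Lambda_*=1+\frac{\eta}{2\pi r\sin\theta}.$$

*The eigenvalues of $DF(X_*)$ on $\mathcal E^\perp$ lie in $[0,\Lambda_*)$.*

Put $\Pi_t=\Lambda_0\cdots\Lambda_{t-1}$ and $Y_t=F^t(X_0+\gamma E)$. Let $T_1=T_1(\gamma,\nu)$ be the first time at which $\gamma\Pi_t\ge\nu$. Then $T_1=\mathcal O(\log(1/\gamma))$.

**Corollary 1** (Final state of Phase 1). *There are $\nu_0,C_1,C_2>0$ such that, for each $\nu\in(0,\nu_0]$ and all sufficiently small $\gamma>0$,*

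$$|Y_{T_1}-X_*-\gamma\Pi_{T_1}\xi|\le C_1\nu^2,\tag{4}$$

$$|F^{T_1}(W)-Y_{T_1}|\le C_2\,\nu\,|W-Y_0|/\gamma\qquad\text{whenever }|W-Y_0|\le\gamma.\tag{5}$$

*The same holds with $(-E,-\xi)$ in place of $(E,\xi)$.*

**Remark:** By Eq. (5), noise that is small relative to the signal remains so, however long the plateau lasts.

#### 4.3.2 Phase 2 - Specialization

Let $m=qk$. A permutation of the students that maps groups to groups acts on the rows of $W$, on the columns of $Z$, and through the labels on the columns of $U$. Let $\mathcal S$ be the subspace fixed by all these actions. It is invariant under $F$ and contains $X_0$ and $E$. On $\mathcal S$, the quantities

$$s=q\sum_l\langle w_i,v_l\rangle,\qquad a=q\,\langle w_i,v_{\tau_i}-v_j\rangle\quad(j\ne\tau_i)$$

do not depend on $i$ or $j$.

**Theorem 4** (Phase 2: specialization). *Start GD in $\mathcal S$ with $s\ge0$ and $a\ne0$. Then no row ever vanishes, and:*

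*(i) If $a>0$, GD converges to $W^\star$.*

*(ii) If $a<0$ and $m=k\ge k_0$, GD converges to a critical point with positive loss and positive definite Hessian.*

**Remark:** There is no smallness condition. Part (i) also holds for a limiting map with $q=\infty$, which gives the widths $m\ge m_0$.

#### 4.3.3 Phase 3 - Local convergence

**Theorem 5** (Local convergence). *Suppose $0.9\,m/k\le m_l\le1.1\,m/k$ for all $l$. In any ambient dimension, $W^\star$ has arbitrarily small open neighborhoods $\mathcal U$ with $F(\mathcal U)\subset\mathcal U$ such that*

$$L(F^T(W))\le\frac{512\,k^2}{m\,\eta^3T^3}\qquad\text{for all }W\in\mathcal U,\ T\ge1.$$

Assumption 3 implies the condition on $m_l$. Appendix E combines the three phases.

## 5 Conclusion

GD needs no information about the teachers to recover and balance them with constant probability. An overlap just above the random level $d^{-1/2}$ gives high probability, and this level cannot be lowered in general. We have not determined whether the success probability at $\lambda=0$ tends to one as $m\to\infty$. The non-multiples of $k$ below $m_0$, and non-orthogonal teachers, are also left open.

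## Appendix Introduction

Appendix A bounds the Hessian. Appendices B, C and D treat the three phases. Appendix E proves Theorem 2, and Appendix F concerns early alignment.

## A Curvature of the Loss

For a direction $\Delta$, write $\Delta_i=\varrho_i\bar w_i+\Delta_i^\perp$ with $\Delta_i^\perp\perp w_i$.

**Lemma 1.** *The loss is $C^2$ wherever no row vanishes. At such points:*

*(a) If $\max_{i,j}r_i/r_j\le3/2$, then $\nabla^2L\preceq mI$.*

*(b) Suppose that all $r_i=r$, that $\varphi_{ij}=\chi\in(0,\pi)$ for $i\ne j$, and that all $\theta_{il}\in(0,\pi)$. Then*

$$2\pi\nabla^2L[\Delta,\Delta]\ge\operatorname{tr}(\Delta^\top H\Delta)-\sum_i\Big(\sin\chi+\frac{S_i}r\Big)\varrho_i^2-\frac1r\sum_{i,l}\frac{\langle\Delta_i^\perp,v_l\rangle^2}{\sin\theta_{il}}.\tag{6}$$

*Proof.* Put $n=r_ir_j$, $\varphi=\varphi_{ij}$ and $c=\cos\varphi$. Differentiating $K(w_i,w_j)=n\,\kappa(\langle w_i,w_j\rangle/n)$ twice along $\Delta$ gives

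$$K''=2(\pi-\varphi)\langle\Delta_i,\Delta_j\rangle+n''\sin\varphi+\frac{n(c')^2}{\sin\varphi},$$

$$n''=\frac{r_j}{r_i}\|\Delta_i^\perp\|^2+\frac{r_i}{r_j}\|\Delta_j^\perp\|^2+2\varrho_i\varrho_j,\qquad|c'|\le\sin\varphi\Big(\frac{\|\Delta_i^\perp\|}{r_i}+\frac{\|\Delta_j^\perp\|}{r_j}\Big).$$

This extends continuously to $\sin\varphi=0$, so $L$ is $C^2$ (see also Safran et al., 2021). For a teacher, the same formula gives

$$K(w_i,v_l)''=\frac{1}{r_i}\Big(\sin\theta_{il}\,\|\Delta_i^\perp\|^2+\frac{\langle\Delta_i^\perp,v_l\rangle^2}{\sin\theta_{il}}\Big)\ge0.$$

In (a), each student pair satisfies $K''\le(\pi-\varphi+\sin\varphi+3)(\|\Delta_i\|^2+\|\Delta_j\|^2)$. Hence $2\pi\nabla^2L\preceq(\pi+3)mI$.

In (b), $n''=\|\Delta_i\|^2+\|\Delta_j\|^2-(\varrho_i-\varrho_j)^2$. The student terms therefore contribute at least

$$\sum_{i,j}(\pi-\varphi_{ij})\langle\Delta_i,\Delta_j\rangle+(m-1)\sin\chi\,\|\Delta\|_F^2-m\sin\chi\sum_i\varrho_i^2.$$

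Subtract the teacher terms and use $\frac1r\sum_l\sin\theta_{il}=(m-1)\sin\chi-S_i/r$. ∎

Suppose the hypothesis of (a) holds on the segment from $W$ to $F(W)$. Since $\eta\le1/m$,

$$L(F(W))\le L(W)-\frac\eta2\|\nabla L(W)\|_F^2=L(W)-\frac{k}{2\eta_0}|F(W)-W|^2.\tag{7}$$

The mean of the residual gives $\sum_ir_i\le k+\sqrt{4\pi L}$. Thus an orbit that satisfies Eq. (7) is bounded and its steps tend to zero. If its rows stay away from zero, all its limit points are fixed points of $F$.

**Lemma 2.** *Along such an orbit, let a linear coordinate $b_t>0$ satisfy $b_{t+1}\ge g(W_t)\,b_t$. Suppose that $g$ is continuous and exceeds $1$ at every limit point with $b=0$. Then $\inf_tb_t>0$.*

*Proof.* Otherwise there is a sequence of times with $b_{t+1}<b_t$ and $b_{t+1}\to0$. The steps vanish, so a subsequence of these $W_t$ tends to a limit point with $b=0$. There $g\le1$, a contradiction. ∎

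## B Global Convergence: Phase 1 (Plateau)

**Proof of Theorem 3.** Let $P=\mathbf 1\mathbf 1^\top/m$ and $\hat\eta=\eta/(2\pi)$. Consider the subspace of matrices $\big(b\,\mathbf 1\mathbf 1^\top,\ z_0P+z_1(I-P)\big)$, which contains $X_0$. Their rows have a common norm $r$, pairwise angle $\chi$ and teacher angle $\theta$. Moreover $H=h_0P+h_1(I-P)$, with

$$h_1=\chi+(m-1)\sin\chi-\frac{k\sin\theta}{r},\qquad h_0=h_1+m(\pi-\chi).$$

By Eq. (2), one step of GD is

$$b^+=(1-\hat\eta h_0)b+\hat\eta(\pi-\theta),\qquad z_j^+=(1-\hat\eta h_j)z_j.$$

Since $h_j\le(\pi+1)m$, we have $1-\hat\eta h_j>1/3$. Hence $z_j>0$ throughout, $b\ge\hat\eta\pi/2$ after the first step, and Eq. (7) holds.

*Convergence.* At a limit point $h_0b=\pi-\theta>0$, so $h_0>0$ and $z_0=0$. If also $z_1=0$, then $\chi=0$ and $h_1<0$. Lemma 2 therefore gives $\inf_tz_1>0$, and so $h_1=0$ at every limit point. There $x=\cos\theta$ lies in $(0,k^{-1/2})$, and

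$$\cos\chi=\frac{mkx^2-1}{m-1},\qquad mr=\frac{\pi-\theta}{(\pi-\chi)x},\qquad\frac{\chi+(m-1)\sin\chi}{m(\pi-\chi)}=\frac{kx\sin\theta}{\pi-\theta}.\tag{8}$$

In the last equation, the left side lies between $\sin\chi/(\pi-\chi)$ and $\chi/(\pi-\chi)$. Also $2kx^2-1\le\cos\chi\le kx^2$. So only the right side vanishes as $x\to0$, and only the left side vanishes as $x\to k^{-1/2}$. The solutions thus lie in a compact subinterval of $(0,k^{-1/2})$ that is independent of $m$. By analyticity there are finitely many, and each determines the limit point. Since the steps tend to zero, $X_t$ converges.

*Spectrum.* The rows of any $\Delta\in\mathcal E$ are orthogonal to all rows of $X_t$. To first order, $\Delta$ leaves $r_i$, $\varphi_{ij}$ and $S_i$ unchanged, and changes $B_{il}$ by $\Delta_{il}/(r\sin\theta)$. Thus $J_t\Delta=\Lambda_t\Delta$, with

$$\Lambda_t=1-\hat\eta h_1+\frac{\hat\eta}{r\sin\theta}>0.$$

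At $X_*$ we have $H=h_0P$ and $S_i/r=-\chi\le-\sin\chi$. Eq. (6) then yields

$$2\pi\nabla^2L[\Delta,\Delta]\ge h_0\|P\Delta\|_F^2-\frac1{r\sin\theta}\sum_{i,l}\langle\Delta_i^\perp,v_l\rangle^2\ge-\frac{\|\Delta\|_F^2}{r\sin\theta}.$$

Equality in the last step forces $P\Delta=0$, with each $\Delta_i$ in the teacher span and orthogonal to $w_i$. That means $\Delta\in\mathcal E$. So the other eigenvalues of $DF(X_*)$ are below $\Lambda_*$, and they are nonnegative by Lemma 1(a). ∎

**Lemma 3.** *Let $X_t$ be an orbit of any map $F$ whose derivative is $M$-Lipschitz on the ball of radius $\nu_1$ about each $X_t$. Suppose $\|J_t\|\le\Lambda_t$ and $\Lambda_t\ge\Lambda_->1$, and put $M'=4M/(\Lambda_--1)$. If $W,W'$ lie within $\gamma$ of $X_0$ and $\gamma\Pi_t\le\min(\nu_1/2,1/M')$, then*

$$|F^t(W)-F^t(W')-J_{t-1}\cdots J_0(W-W')|\le M'\gamma\Pi_t^2\,|W-W'|.$$

*In particular, $|F^t(W)-F^t(W')|\le2\Pi_t|W-W'|$.*

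*Proof.* We use induction on $t$. At each time $j<t$, both orbits are within $2\gamma\Pi_j$ of $X_j$ and within $2\Pi_j|W-W'|$ of each other. Linearizing step $j$ therefore makes an error of at most $4M\gamma\Pi_j^2|W-W'|$. The later steps multiply it by at most $\Pi_t/\Pi_j$. Sum over $j$, using $\sum_{j<t}\Pi_j\le\Pi_t/(\Lambda_--1)$. ∎

**Proof of Corollary 1.** The map $F$ is analytic near $X_*$. By Theorem 3, Lemma 3 applies from some time $t_0$ onward, with $\Lambda_-=(1+\Lambda_*)/2$. For small $\gamma$ we have $\gamma\Pi_{T_1}\in[\nu,2\Lambda_*\nu]$. Since $F^{t_0}$ is Lipschitz near $X_0$, Eq. (5) follows when $\nu_0$ is small.

The spectral gap gives $J_{t-1}\cdots J_0E/\Pi_t\to\xi$. Given $\nu$, choose $t_1\ge t_0$ such that this vector is within $\nu/2$ of $\xi$ at $t=t_1$, and $|X_t-X_*|\le\nu^2$ for $t\ge t_1$. For small $\gamma$, differentiability of $F^{t_1}$ gives

$$|Y_{t_1}-X_{t_1}-\gamma\Pi_{t_1}\xi|\le\nu\gamma\Pi_{t_1}.$$

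Apply Lemma 3 from time $t_1$ to the pair $Y_{t_1},X_{t_1}$, with radius $2|\xi|\gamma\Pi_{t_1}$. This proves Eq. (4) with $C_1=1+2\Lambda_*+16M'|\xi|^2\Lambda_*^2$. The argument for $-E$ is identical. ∎

For Eq. (4), we may restrict $F$ to any invariant subspace containing $X_0$ and $E$. Both $C_1$ and the allowed range of $\nu$ then depend only on $M$, $\nu_1$, $\Lambda_*$ and $|\xi|$ for that restriction.

## C Global Convergence: Phase 2 (Specialization)

### C.1 Reduced dynamics

Call $W$ *grouped* if it is fixed by all permutations within groups, acting on the rows of $W$ and the columns of $Z$. Grouped matrices form an $F$-invariant subspace. Their rows are

$$w_i=\frac km(\mu_l+\sigma_l\zeta_i),\qquad i\in G_l.$$

Here $\mu_l\in\mathbb R^{2k}$ is expressed in the orthonormal basis formed by the teachers and the vectors $\mathbf 1_{G_j}/\sqrt{m_j}$. The unit vector $\zeta_i$ points along $e_i-\mathbf 1_{G_l}/m_l$, and this term is absent if $m_l=1$.

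Put $\omega_l=km_l/m$, $\iota_l=1/m_l$ and $R_l^2=\|\mu_l\|^2+\sigma_l^2$. Then $|W|^2=\sum_l\omega_lR_l^2$, and up to a constant,

$$\begin{aligned}2\pi L={}&\frac12\sum_{l\ne j}\omega_l\omega_jR_lR_j\,\kappa\Big(\frac{\langle\mu_l,\mu_j\rangle}{R_lR_j}\Big)-\sum_{l,j}\omega_lR_l\,\kappa\Big(\frac{\langle\mu_l,v_j\rangle}{R_l}\Big)\\&+\frac12\sum_l\omega_l^2R_l^2\Big[\pi\iota_l+(1-\iota_l)\,\kappa\Big(1-\frac{\sigma_l^2}{(1-\iota_l)R_l^2}\Big)\Big].\end{aligned}\tag{9}$$

The bracket is $\pi$ if $m_l=1$. One GD step subtracts $\frac{\eta_0}{k\omega_l}\nabla_{(\mu_l,\sigma_l)}L$ from $(\mu_l,\sigma_l)$.

Where all $R_l>0$, this map is jointly continuous in the coordinates and in $(\omega,\iota)$ near $(\mathbf 1,0)$. It is analytic where all arguments of $\kappa$ lie in $(-1,1)$. We write $F_\infty$ for the map at $\omega_l=1$, $\iota_l=0$, and call this the case $q=\infty$.

For $q\in\{1,2,\dots,\infty\}$, the space $\mathcal S$ has coordinates $(s,a,z_0,z_1,z_2)$. With $P_0=\mathbf 1\mathbf 1^\top/k$ and $P_1=I_k-P_0$, the $\mu_l$ are the rows of $(sP_0+aP_1,\ z_0P_0+z_1P_1)$, and $\sigma_l=z_2$. All $R_l$ equal a common value $R$.

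Let $\theta$ and $\psi$ be a student's angles to its own teacher and to another teacher. Let $\varphi$ and $\chi$ be the student angles within and between groups. For $q=1$, set $z_2=\varphi=0$. With $x=\cos\theta$ and $y=\cos\psi$, we have $a=R(x-y)$ and $s=R(x+(k-1)y)$.

The matrix $H/q$ has the following eigenvalues. On vectors with zero sum in each group,

$$h_2=\frac\varphi q+\Big(1-\frac1q\Big)\sin\varphi+(k-1)\sin\chi-\frac{\sin\theta+(k-1)\sin\psi}R.$$

On zero-sum vectors that are constant on groups, $h_1=h_2+\chi-\varphi$. On constant vectors, $h_0=h_1+k(\pi-\chi)$.

Put $\beta=\eta_0/(2\pi k)$ and $b_0=\pi-\theta+(k-1)(\pi-\psi)$. Eq. (2) becomes

$$s^+=(1-\beta h_0)s+\beta b_0,\qquad a^+=(1-\beta h_1)a+\beta(\psi-\theta),\qquad z_j^+=(1-\beta h_j)z_j.\tag{10}$$

### C.2 The orbit does not return to the plateau

We have $h_j\le(\pi+1)k$, so $1-\beta h_j>1/3$. Also $b_0\ge\pi/4$, because $\max(x,y)\ge-1/\sqrt2$. Hence $s\ge\beta\pi/4$ after the first step, and Eq. (7) holds. For $q=\infty$, Eq. (10), the last form of Eq. (7) and the norm bound after it follow by letting $q\to\infty$ at fixed coordinates.

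Since $\psi-\theta=\arcsin x-\arcsin y$, we get

$$a^+/a\ge1-\beta h_1+\beta/R>0.$$

So the sign of $a$ is preserved. Every fixed point with $a=0$ has $h_1\le0$:

- If $z_1\ne0$, then $h_1=0$.
- If $z_1=0$ and $z_2\ne0$, then $h_2=0$. The $\mu_l$ coincide, so $\chi\le\varphi$.
- If $z_1=z_2=0$, then $\chi=\varphi=0$ and $h_1=-k\sin\theta/R$.

By Lemma 2, every limit point is a fixed point with $s>0$, and with $a$ nonzero and of the initial sign.

### C.3 Fixed points

At such a point $h_0s=b_0$ and $h_1a=\psi-\theta$. Hence $h_0,h_1>0$ and $z_0=z_1=0$. Put

$$p=x-y,\qquad u=x+(k-1)y>0,\qquad N=x^2+(k-1)y^2\le1,\qquad c=\cos\chi=y(p+u).$$

Direct computation gives $\frac1q+(1-\frac1q)\cos\varphi=N$ and

$$N+(k-1)c=u^2,\qquad N-c=p^2,\qquad c-uy=py,\qquad ux-N=(k-1)py.\tag{11}$$

Substituting $h_0=b_0/(Ru)$ and $h_1=(\psi-\theta)/(Rp)$ into $h_0-h_1=k(\pi-\chi)$ yields

$$Ru\Big(\frac\pi2+\arcsin c\Big)=\pi-\psi-\frac{y(\psi-\theta)}p=\frac\pi2+\frac{x\arcsin y-y\arcsin x}p.\tag{12}$$

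Stationarity of Eq. (9) under scaling yields

$$R\Big[\frac\pi q+\Big(1-\frac1q\Big)\kappa(\cos\varphi)+(k-1)\kappa(c)\Big]=\kappa(x)+(k-1)\kappa(y).\tag{13}$$

Let $\kappa_0(z)=\kappa(z)-\frac\pi2z$ on $[-1,1]$, extended by $\frac\pi2|z|$ outside. This function is convex. For fixed $z$, the ratio $\kappa_0(uz)/u$ has derivative $-\sqrt{(1-u^2z^2)_+}/u^2$ in $u$. It is therefore nonincreasing, and strictly decreasing on $(0,1]$ when $|z|\le1$. Eq. (13) becomes

$$Ru=\frac{\frac\pi2u^2+u\,[\kappa_0(x)+(k-1)\kappa_0(y)]}{\frac\pi2u^2+\bar\kappa+(k-1)\kappa_0(c)},\qquad\bar\kappa=\frac{\kappa_0(1)}q+\Big(1-\frac1q\Big)\kappa_0(\cos\varphi)\ge\kappa_0(N).\tag{14}$$

By Eq. (11), the pairs $(N,c)$ and $(ux,uy)$ have the same mean under the weights $(1,k-1)$. Whichever pair encloses the other has the larger weighted sum of $\kappa_0$.

**Proof of Theorem 4(i), including $q=\infty$.** Here $p>0$ and $u>0$, so $x>|y|$. The ratio $\arcsin z/z$ increases with $|z|$, and $c$ has the sign of $y$. Eq. (12) therefore gives $Ru\ge1$ if $y\le0$, and $Ru<1$ if $y>0$.

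*Case 1: $y\le0$.* Then $u\le x\le1$ and $[uy,ux]\subset[c,N]$. Hence

$$\bar\kappa+(k-1)\kappa_0(c)\ge\kappa_0(ux)+(k-1)\kappa_0(uy)\ge u\,[\kappa_0(x)+(k-1)\kappa_0(y)].$$

If $u<1$, the last inequality is strict, and Eq. (14) contradicts $Ru\ge1$. So $u=1$, which forces $x=1$, $y=0$ and $R=1$. This is $W^\star$.

*Case 2: $y>0$ and $N=1$.* Then $u\ge1$, $\bar\kappa=\kappa_0(1)$ and $[c,N]\subset[uy,ux]$. Both inequalities of Case 1 reverse. Eq. (14) gives $Ru\ge1$, a contradiction.

*Case 3: $y>0$ and $N<1$.* Then $z_2\ne0$, so $h_2=0$ and $Rp(\chi-\varphi)=\psi-\theta$. Since $Ru<1$,

$$u(\psi-\theta)<p(\chi-\varphi).\tag{15}$$

Suppose $u\le1$. From $\cos\varphi\le N\le ux$ and $c\ge uy$ we get

$$\chi-\varphi\le\arcsin(ux)-\arcsin(uy)\le\psi-\theta.$$

As $p\le u$, this contradicts Eq. (15).

Suppose instead $u>1$. Then $c\ge y$, so $\chi\le\psi$. Let $\theta_1=\arccos\sqrt N$, so that $\theta_1\le\varphi$ and $\theta_1\le\theta\le\pi/2$. We have

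$$\sin^2(\theta-\theta_1)\le\sin(\theta-\theta_1)\sin(\theta+\theta_1)=N-x^2=(k-1)y^2.$$

Thus $\theta-\theta_1\le\frac\pi2\sqrt{k-1}\,y\le ky$, and so $\chi-\varphi\le\psi-\theta+ky$. Using $p\le\psi-\theta$,

$$p(\chi-\varphi)\le(p+ky)(\psi-\theta)=u(\psi-\theta).$$

This also contradicts Eq. (15). Hence $W^\star$ is the only limit point. ∎

**Proof of Theorem 4(ii).** Now $q=1$, $N=1$, $p<0$ and $y=(u-p)/k>0$. All asymptotics are as $k\to\infty$, uniformly over such fixed points.

Eq. (13) gives $R\ge(k-1)/(k\pi)$. By Eq. (11), $c>-1/(k-1)$, so $\pi-\chi\ge\pi/3$ for $k\ge3$. The middle expression in Eq. (12) is at most $\pi$. Therefore $Ru\le3$ and $u=\mathcal O(1)$.

Eq. (11) now gives $c=\mathcal O(1/k)$ and $p\to-1$. So $y=\mathcal O(1/k)$ and $x\to-1$, and Eq. (13) gives $R\to1$. Consequently

$$\chi,\psi\to\frac\pi2,\qquad\theta\to\pi,\qquad h_0\ge h_1=\frac{\psi-\theta}{Rp}\to\frac\pi2,\qquad\frac{S_i}R=h_1-\chi\to0.$$

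In Eq. (6), the term of a student's own teacher is negligible, because $\langle\Delta_i^\perp,v_{\tau_i}\rangle^2\le\sin^2\theta\,\|\Delta_i^\perp\|^2$. So in any ambient dimension,

$$2\pi\nabla^2L\succeq\Big(\frac\pi2-1-o(1)\Big)I.$$

For $k\ge k_0$, every limit point is thus a nondegenerate minimum. Such points are isolated, so the orbit converges. The loss is positive, since at $\boldsymbol x=-v_1$ the teacher outputs $0$ and the student does not. ∎

## D Global Convergence: Phase 3 (Local Convergence)

### D.1 Gradient lower bound

Write $w_i=\alpha_iv_{\tau_i}+n_i$ with $n_i\perp v_{\tau_i}$. Define

$$\theta_i=\theta_{i\tau_i},\quad\Theta=\max_i\theta_i,\quad\delta_l=\sum_{i\in G_l}w_i-v_l,\quad D^2=\sum_l\|\delta_l\|^2,\quad\hat\alpha_i=\frac{\alpha_i}{\sum_{j\in G_{\tau_i}}\alpha_j}.$$

Let $\widehat W$ have rows $\hat\alpha_iv_{\tau_i}$. Let $\Omega_i$ be the set where $\langle w_i,\boldsymbol x\rangle$ and $\langle v_{\tau_i},\boldsymbol x\rangle$ differ in sign. Put

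$$Q_1=\sum_i|\langle w_i,\boldsymbol x\rangle|\mathbb 1_{\Omega_i},\quad Q_2=\sum_l\langle\delta_l,\boldsymbol x\rangle\mathbb 1_{\langle v_l,\boldsymbol x\rangle>0},\quad Q_3=\sum_i\hat\alpha_i|\langle v_{\tau_i},\boldsymbol x\rangle|\mathbb 1_{\Omega_i}.$$

The residual is $Q=Q_1+Q_2$, and

$$\sum_i\mathbb 1_{\langle w_i,\boldsymbol x\rangle>0}\,\langle w_i-\hat w_i,\boldsymbol x\rangle=Q+Q_3.$$

Hence $\langle\nabla L,W-\widehat W\rangle=\mathbb E[Q(Q+Q_3)]$. Near $W^\star$ we have three estimates, in which $c_k$ and $C_k$ depend only on $k$.

1. **$\mathbb EQ_2^2\ge c_kD^2$.** The quadratic form is definite, because $Q_2=\langle\delta_l,\boldsymbol x\rangle$ on the open set where only teacher $l$ is active.

2. **$\mathbb E|Q_2Q_1|+\mathbb E|Q_2Q_3|\le C_k\Theta^2D$.** Let $\boldsymbol x'$ be the projection of $\boldsymbol x$ onto the plane of $w_i$ and $v_{\tau_i}$. On $\Omega_i$, both $|\langle\bar w_i,\boldsymbol x\rangle|$ and $|\langle v_{\tau_i},\boldsymbol x\rangle|$ are at most $\theta_i\|\boldsymbol x'\|$. The event $\Omega_i$ has probability $\theta_i/\pi$ and is independent of $(\|\boldsymbol x'\|,\boldsymbol x-\boldsymbol x')$. Now sum over $i$, using $\sum_i(r_i+\hat\alpha_i)\le3k$.

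3. **$\mathbb EQ_1^2\ge\frac2{3\pi}\sum_i\|n_i\|^3/r_i\ge c_m\Theta^3$**, where $c_m>0$ may depend on $m$. The summands of $Q_1$ are nonnegative. The $i$-th has second moment $\frac2\pi r_i^2\int_0^{\theta_i}\sin^2z\,dz\ge\frac2{3\pi}r_i^2\sin^3\theta_i$.

We have $\Theta^2D\le\Theta^{1/2}(\Theta^3+D^2)$ and $Q_1Q_3\ge0$. So, as $W\to W^\star$,

$$2L=(1+o(1))(\mathbb EQ_1^2+\mathbb EQ_2^2),\qquad\langle\nabla L,W-\widehat W\rangle\ge(2-o(1))L.\tag{16}$$

Note that $D^2=\mathcal O(L)$ and $r_i\le(1+o(1))k/(0.9m)$. Hölder's inequality and estimate 3 give

$$\|W-\widehat W\|_F^2\le\sum_i\|n_i\|^2+D^2\le(1+o(1))\,m^{1/3}\Big(\frac{3\pi kL}{0.9\,m}\Big)^{2/3}.$$

Since $4(0.9/3\pi)^{2/3}>0.83$, the Cauchy–Schwarz inequality shows that, on a ball around $W^\star$,

$$\|\nabla L\|_F^2\ge\tfrac34\,(m/k^2)^{1/3}L^{4/3}.\tag{17}$$

### D.2 Proof of Theorem 5

Near $W^\star$ the norm ratios are below $3/2$, so Eq. (7) applies. Write $L^+=L(F(W))$. By concavity and Eq. (17), there is a constant $A$ such that

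$$L^{1/3}-(L^+)^{1/3}\ge\frac\eta6L^{-2/3}\|\nabla L\|_F^2\ge\frac{\|F(W)-W\|_F}{A}.$$

(If $L=0$, then $W$ is a fixed point.) As in the classical Łojasiewicz length argument, the function $\Psi=\|W-W^\star\|_F+AL^{1/3}$ does not increase. Take $\mathcal U=\{\Psi<\nu\}$ with $\nu$ small.

On $\mathcal U$, Eqs. (7) and (17) give $L^+\le L-\frac38\eta(m/k^2)^{1/3}L^{4/3}$. By convexity, $L^{-1/3}$ grows by at least $\frac18\eta(m/k^2)^{1/3}$ per step. This is the claimed rate. ∎

**Lemma 4.** *Under the hypothesis of Theorem 5, there is $\nu_3>0$, depending only on $k$, such that GD converges to $W^\star$ from every grouped $W$ with $|W-W^\star|<\nu_3$.*

*Proof.* For grouped $W$ we have $\widehat W=W^\star$, and a whole group attains the angle $\Theta$. Let $l$ be that group. Restricting each of its wedges to $\|\boldsymbol x'\|\le1$ gives

$$\mathbb E\big[Q_1\mathbb 1_{|\langle v_l,\boldsymbol x\rangle|\le\Theta}\big]\ge c\,\Theta^2$$

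with an absolute constant $c$. The indicator has expectation at most $\Theta$, so Cauchy–Schwarz gives $\mathbb EQ_1^2\ge c^2\Theta^3$. Eq. (16) is therefore uniform in $m$.

So on a ball of radius $\nu_3(k)$ we have $\langle\nabla L,W-W^\star\rangle\ge L$, and $L$ vanishes only at $W^\star$. Cauchy–Schwarz also gives $\|\nabla L\|_F^2\le mL$. Thus

$$\|F(W)-W^\star\|_F^2\le\|W-W^\star\|_F^2-\eta L.$$

The orbit stays in the ball, and $L\to0$. ∎

## E Proof of the Main Theorem

Choose $\mathcal U$ in Theorem 5 so small that the balance bound of Theorem 2 holds on it. Let $\mathcal B$ be the set of points whose orbit enters $\mathcal U$ without meeting a zero row. By continuity, $\mathcal B$ is open. Every compact subset of $\mathcal B$ has a neighborhood that enters $\mathcal U$ in a bounded number of steps.

**Proposition 1.** *Under Assumption 3, there are $\epsilon_0,\gamma_0\in(0,\frac12)$ and $C$ with the following property. If $0<\gamma\le\gamma_0$ and $|W-X_0-\gamma E|\le\epsilon_0\gamma$, then GD from $W$ enters $\mathcal U$ within $C\log(1/\gamma)$ steps. If $m=k\ge k_0$ and $E$ is replaced by $-E$, then GD converges to a local minimum of positive loss.*

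### E.1 Widths divisible by $k$

Fix $\nu\le\min(\nu_0,1/(2C_1))$. On $\mathcal S$ we have $|a|\le|W|$, while $a(X_*)=0$ and $a(\xi)=1$. By Eq. (4), for all small $\gamma$, the point $Y_{T_1}$ lies in a fixed compact set

$$\mathcal K\subset\mathcal S\cap\{s\ge0,\ a\ge\nu/2\}.$$

Theorem 4(i) gives $\mathcal K\subset\mathcal B$. By Eq. (5), $F^{T_1}(W)$ is within $C_2\nu\epsilon_0$ of $\mathcal K$. Taking $\epsilon_0$ small proves the first claim.

By Lemma 1(a), $F$ is a contraction near each minimum in Theorem 4(ii). The second claim follows in the same way, with $\mathcal U$ replaced by a union of attracting balls around these minima. ∎

### E.2 Large widths

**Claim.** *There is $m_0(k,\eta_0)$ such that, for every $m\ge m_0$ and $\rho>0$, there are $\nu>0$ and a compact $\mathcal K\subset\mathcal B$ with $Y_{T_1(\gamma,\nu)}\in\mathcal K$ for all small $\gamma$. Moreover, from a fixed time until $T_1(\gamma,\nu)$, the orbit $Y_t$ stays in a fixed compact set without zero rows.*

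The claim implies Proposition 1. Apply Eq. (5) with $\min(\nu,\nu_0)$ in place of $\nu$. The time $T_1(\gamma,\nu)$ comes a bounded number of steps later, and $F$ is locally Lipschitz away from zero rows. So at that time the orbit of $W$ is within $\mathcal O(\epsilon_0)$ of $\mathcal K$.

*Proof of the claim.* Suppose it fails along a sequence $m\to\infty$. We use the coordinates of Appendix C.1.

*Step 1: the limiting saddle.* By Eq. (8), along a subsequence the saddles $X_*$ have $x$ converging in $(0,k^{-1/2})$ and $R=mr/k$ converging in $(0,\infty)$. Their coordinates along the vectors $\mathbf 1_{G_j}$ tend to zero. They therefore converge to a point $X\in\mathcal S$ with

$$\mu_l=Rx\sum_jv_j,\qquad\sigma_l=R\sqrt{1-kx^2}.$$

At $X$, the arguments of $\kappa$ in Eq. (9) are $kx^2$ and $x$. So near $X$, the reduced maps converge to $F_\infty$ with all derivatives. Passing to the limit in Theorem 3 gives

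$$F_\infty(X)=X,\qquad DF_\infty(X)\,\xi=\Lambda\xi,\qquad\|DF_\infty(X)\|=\Lambda=1+\frac{\eta_0}{2\pi kR\sin\theta}.$$

Here $\xi$ is the limit of the finite-width vectors. It has $a=1$ and all other coordinates zero.

*Step 2: a cone for $F_\infty$.* Fix a small $\nu_2>0$. Let $0<\nu'\le\nu_2$ and $|W-X-\nu'\xi|\le\epsilon\nu'$. Apply Lemma 3 along the constant orbit $X$, up to the first $t$ with $\nu'\Lambda^t\ge\nu_2$. Then $F_\infty^t(X+\nu'\xi)$ lies in a fixed compact subset of $\mathcal S\cap\{s\ge0,\ a\ge\nu_2/2\}$, and $F_\infty^t(W)$ is within $2\Lambda\nu_2\epsilon$ of that point.

By Theorem 4(i) for $q=\infty$ and compactness, we can fix $\epsilon>0$ such that every such orbit enters the open ball $\mathcal U'$ of radius $\nu_3/2$ around $(\mu_l,\sigma_l)=(v_l,0)$, with all $R_l>0$ along the way.

*Step 3: back to finite width.* By Step 1 and the remark ending Appendix B, Eq. (4) holds with $C_1$ and the range of $\nu$ uniform along the subsequence. Fix $\nu$ in this range with $C_1\nu\le\epsilon/2$ and $3\Lambda\nu\le\nu_2$. Let

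$$\mathcal K=\{W\text{ grouped}:\ |W-X-\nu'\xi|\le\epsilon\nu'\text{ for some }\nu'\in[\nu,3\Lambda\nu]\}.$$

For large $m$ and all small $\gamma$, Eq. (4) places $Y_{T_1}$ in $\mathcal K$. Its proof also keeps $Y_t$ near $X_*$ for $t_1\le t\le T_1$.

By Step 2, compactness and continuity in $(\omega,\iota)$, every width-$m$ orbit from $\mathcal K$ enters $\mathcal U'$ once $m$ is large. It then converges to $W^\star$ by Lemma 4. So $\mathcal K\subset\mathcal B$, a contradiction. ∎

### E.3 Proof of Theorem 2

In Eq. (3),

$$\Xi=\frac\rho{\sqrt d}\Big(\Gamma_1,\ (\Gamma_2\Gamma_2^\top)^{1/2}-\sqrt d\,I_m\Big),$$

where $\Gamma_1\in\mathbb R^{m\times k}$ and $\Gamma_2\in\mathbb R^{m\times(d-k)}$ are standard Gaussian matrices. We use the following bound (Davidson and Szarek, 2001). For an $n\times n'$ standard Gaussian matrix with $n\le n'$, all singular values are within $\sqrt n+z$ of $\sqrt{n'}$ with probability at least $1-2e^{-z^2/2}$. Hence

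$$|\Xi|\le C(1+z)/\sqrt d\qquad\text{with probability at least }1-4e^{-z^2/2}.$$

Take $z$ to be a small multiple of $\lambda$. If $\lambda$ is at least a constant $\lambda_0$, then $|\Xi|\le\epsilon_0\gamma$ with probability at least $1-4e^{-c\lambda^2}\ge\frac12$. The condition $\lambda\le c\sqrt d$ ensures $\gamma\le\gamma_0$, and $\log(1/\gamma)=\mathcal O(\log d)$. Choose $d_0\ge k+m$ such that $\lambda=\lambda_0$ gives $\gamma\le\gamma_0$ for all $d\ge d_0$. Assume first that $d\ge d_0$.

*Part (b).* For $\lambda\ge\lambda_0$, this follows from Proposition 1 and Theorem 5. For $\lambda<\lambda_0$, it is trivial after enlarging $C$.

*Part (a).* Let $\mathbb P_\lambda$ be the law of $W(0)$, defined for every real $\lambda$. These laws are shifts of one Gaussian, and $d\mathbb P_{\lambda'}/d\mathbb P_\lambda$ has second moment $e^{m(\lambda-\lambda')^2}$ under $\mathbb P_\lambda$. By Cauchy–Schwarz, every event $\mathcal F$ satisfies

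$$\mathbb P_\lambda(\mathcal F)\ge e^{-m(\lambda-\lambda')^2}\,\mathbb P_{\lambda'}(\mathcal F)^2.\tag{18}$$

With $\lambda'=\lambda_0$, we get $\mathbb P_\lambda(\mathcal A)\ge\frac14e^{-m\lambda_0^2}$ for $0\le\lambda\le\lambda_0$. For larger $\lambda$, the probability is at least $\frac12$.

*Part (c).* By the second claim of Proposition 1, convergence to a spurious minimum has $\mathbb P_{-\lambda_0}$-probability at least $\frac12$. By Eq. (18), its $\mathbb P_\lambda$-probability is at least $\frac14e^{-m(\lambda+\lambda_0)^2}$.

Finally, consider the finitely many $d<d_0$. There $\lambda$ is bounded, so (b) is trivial. The initialization lies in $\mathcal U$ with probability bounded below, which gives (a). The spurious minimum lies in the teacher span and attracts a ball in every dimension $d\ge k$, which gives (c). ∎

## F A Remark on Early Alignment

Theorem 6 of Zhu et al. (2025) asserts that students align with their teachers while their norms are still tiny. In their notation, with $\|v\|=1$, it implies that on $[T_1/50,T_1]$,

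$$\theta_{i\tau_i}\le4\epsilon_1,\qquad r_i\le3k\eta T_1\le\epsilon_1^2/m.$$

Let $k\ge2$ and $l\ne\tau_i$. Under these bounds, Eq. (2) gives $-\langle\nabla_iL,v_l\rangle=\frac14+\mathcal O(k\epsilon_1)$. For small $\epsilon_1$, the coordinate $\langle w_i,v_l\rangle$ therefore grows by at least $\eta T_1/5$ over the interval. But the same bounds give $|\langle w_i,v_l\rangle|\le12k\epsilon_1\eta T_1$ throughout, a contradiction.

The step at fault is their Eq. (25). It applies at all times a bound on $\cos\theta_{il}$ that is assumed only at initialization. Small students drift toward all teachers at once, which is why our analysis passes through the plateau.
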